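\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\done}{\hfill\IEEEQED}

\begin{document}

\title{Invariance of Information Spectrum on Finite Alphabets:
A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe and Han showed that the information spectrum of a stationary finite
alphabet process, ergodic or not, is monotone under homomorphisms and hence
invariant under isomorphisms. A short proof of this theorem is given. It consists
of one application of the Markov inequality to the conditional self-information,
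and an elementary bound on the mean of that quantity. Their formula for the
spectrum in terms of ergodic components is also given a short proof, which uses
the ergodic theorem but neither the method of types nor the asymptotic
equipartition property. Both proofs extend to countable alphabets when the
one-letter entropies are finite, and an example shows that the invariance can
fail without this condition.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The isomorphism problem asks when one stationary process can be turned into
another by an invertible code that commutes with the shift. Kolmogorov
\cite{Kolmogorov} and Sinai \cite{Sinai} found that such a code preserves the
entropy rate, and Ornstein \cite{Ornstein} proved that there is no other
obstruction among i.i.d.\ processes. For a non-ergodic process, the entropy rate
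is only an average over the ergodic components. \v{S}ujan \cite{Sujan} showed
that the whole distribution of the entropy rates of the components, called the
entropy spectrum, is preserved.

Watanabe and Han \cite{WH} studied this question with the information spectrum
methods of Han and Verd\'u \cite{HV,Han}. The information spectrum is the limiting
distribution function of the normalized self-information, and its definition does
not refer to ergodic components. The main theorem of \cite{WH} states that a
homomorphism between finite alphabet processes can only increase this function.
A companion theorem identifies the information spectrum with the entropy spectrum,
so that \v{S}ujan's result follows for finite alphabets.

The proof of the main theorem in \cite{WH} is a counting argument. The
homomorphism is replaced by a sliding-block code, the Hamming distance between the
two outputs is controlled, and a change of measure is combined with a bound on the
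volume of a Hamming ball. Then two block lengths are reconciled, and two auxiliary
parameters are removed in the proper order. The other known route passes through
\v{S}ujan's theorem. It needs the ergodic decomposition, the Kolmogorov--Sinai
theorem in each component, and the identification of the two spectra.

The purpose of this paper is to show that a first-moment bound is enough. Write
$\imath$ for self-information. If $\bm Y$ is the image of $\bm X$ under a
homomorphism, then
\begin{align*}
\imath(Y^n)\le \imath(X^n)+\imath(Y^n|X^n).
\end{align*}
The last term is nonnegative, and its mean $H(Y^n|X^n)$ is $o(n)$. It is therefore
$o(n)$ in probability, and the theorem follows. We prove the estimate on the mean
from first principles. The complete argument has no approximating code, no
counting, and no change of measure. Its only slack parameter is the one in the
definition of the spectrum, and, like the proof in \cite{WH}, it uses neither the
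ergodic decomposition nor an ergodic theorem. We also shorten the proof of the
companion theorem, and we extend both proofs to countable alphabets with finite
one-letter entropy.

The ingredients are classical, and our contribution is the proof assembled from
them. The estimate $H(Y^n|X^n)=o(n)$ underlies the textbook proof of the
Kolmogorov--Sinai theorem (e.g., see \cite[Chapter 4]{Walters}). The fact that a
function of a random variable has no more self-information than the variable
itself is standard in source simulation \cite{Han,AW}. For restricted classes of
codes, comparisons of self-information have long been used to obtain invariants
finer than entropy; see Parry and Tuncel \cite{PT}. The closest argument that we
know is due to Harvey and Peres \cite[Lemma 4]{HP}. For a finitary homomorphism
between i.i.d.\ processes of equal entropy, they bound the mean of
$(\imath(Y^n)-\imath(X^n))^+$ in terms of the coding length, sorting the positions
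by their distance from the ends of the block. We sort the positions in the same
way. Using conditional entropy in place of the coding length allows the
homomorphism and the stationary law to be arbitrary. The sources for the proof of
the companion theorem are given in Section~\ref{sec:formula}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:results} states
the two theorems, numbered as in \cite{WH}. The companion theorem is proved in
Section~\ref{sec:formula}. The main theorem is proved in Section~\ref{sec:main},
which can be read first. Section~\ref{sec:countable} treats countable alphabets,
and Section~\ref{sec:discussion} contains closing remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

Alphabets are finite except in Section~\ref{sec:countable}. Logarithms have base
$2$, and $t^+=\max\{t,0\}$. A stationary process $\bm X=\{X_j\}_{j\in\mathbb Z}$
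is the coordinate process of a probability measure $\mu$ on $\cX^{\mathbb Z}$,
with the product $\sigma$-algebra, that is invariant under the shift
$(S\bm x)_j=x_{j+1}$. It is ergodic if every shift-invariant event has probability
$0$ or $1$. We write $X_m^n=(X_m,\ldots,X_n)$ and $X^n=X_1^n$.

\begin{definition}
Let $\bm X$ and $\bm Y$ be stationary processes with laws $\mu$ and $\nu$.
A \emph{homomorphism} from $\bm X$ to $\bm Y$ is a measurable map
$\phi:\cX^{\mathbb Z}\to\cY^{\mathbb Z}$ such that $\nu=\mu\circ\phi^{-1}$ and
$\phi\circ S=S\circ\phi$ $\mu$-almost surely. The processes are \emph{isomorphic}
if there are homomorphisms in both directions that are almost surely inverse to
each other.
\end{definition}

For discrete random variables $U$ and $V$, put
\begin{align*}
\imath(U):=\log\frac1{P_U(U)},\qquad
\imath(U|V):=\log\frac1{P_{U|V}(U|V)}.
\end{align*}
These variables are nonnegative, and their means are $H(U)$ and $H(U|V)$. We use
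the basic facts that conditional entropy is subadditive and that further
conditioning does not increase it \cite[Chapter 2]{CT}. Nothing else about entropy
is needed for the main theorem.

For the companion theorem, recall that the entropy rate of a stationary process
satisfies \cite[Chapter 4]{CT}
\begin{align}\label{eq:rate}
H(\bm X):=\lim_{n\to\infty}\frac{H(X^n)}n
=\inf_{n\ge1}\frac{H(X^n)}n=\lim_{k\to\infty}H(X_{k+1}|X^k).
\end{align}
We also use Birkhoff's ergodic theorem \cite[Chapter 1]{Walters} in the following
form: if $\bm X$ is ergodic and $g:\cX^{k+1}\to\mathbb R$, then
$\frac1n\sum_{j=k+1}^n g(X_{j-k}^j)\to\E[g(X^{k+1})]$ almost surely.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invariance of Information Spectrum}\label{sec:results}

We adopt the definition of \cite{WH}.

\begin{definition}
The \emph{information spectrum} of a stationary process $\bm X$ is
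\begin{align*}
F_{\bm X}(\tau):=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}
\Pr\Big(\frac1n\imath(X^n)\le\tau+\gamma\Big),\qquad\tau\ge0.
\end{align*}
\end{definition}

By an \emph{ergodic decomposition} of $\bm X$ we mean a representation
$\mu=\int_\Theta\mu_\theta\,dw(\theta)$, where $w$ is a probability measure, each
$\mu_\theta$ is the law of a stationary ergodic process $\bm X_\theta$, and
$\theta\mapsto\mu_\theta(B)$ is measurable for every event $B$. Different
parameters may give the same process. The following formula is proved in
Section~\ref{sec:formula}.

\begin{theorem}[Formula for the spectrum \cite{WH}]\label{thm:formula}
For every ergodic decomposition of a stationary finite alphabet process $\bm X$
and every $\tau\ge0$,
\begin{align*}
F_{\bm X}(\tau)=w(\{\theta:H(\bm X_\theta)\le\tau\}).
\end{align*}
\end{theorem}

The next statement is the main theorem. Its proof, in Section~\ref{sec:main},
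does not use Theorem~\ref{thm:formula}.

\begin{theorem}[Monotonicity under homomorphisms \cite{WH}]\label{thm:main}
Let $\bm X$ and $\bm Y$ be stationary finite alphabet processes. If there is a
homomorphism from $\bm X$ to $\bm Y$, then
\begin{align*}
F_{\bm X}(\tau)\le F_{\bm Y}(\tau)\qquad\text{for every }\tau\ge0.
\end{align*}
\end{theorem}

Applying Theorem~\ref{thm:main} in both directions, and then
Theorem~\ref{thm:formula}, gives the invariance of both spectra.

\begin{corollary}[Invariance under isomorphisms \cite{Sujan,WH}]\label{cor:inv}
Isomorphic stationary finite alphabet processes $\bm X$ and $\bm Y$ satisfy
$F_{\bm X}=F_{\bm Y}$. Consequently, the entropy rates of their ergodic components
have the same distribution.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:formula}}\label{sec:formula}

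Draw $\theta$ according to $w$, and then draw $\bm X$ according to $\mu_\theta$.
Put $h:=H(\bm X_\theta)$ and $Z_n:=\imath(X^n)/n$, where $\imath(X^n)$ is computed
from the mixture $\mu$. We shall show that
\begin{align}\label{eq:L1}
\E|Z_n-h|\to0.
\end{align}
This is the known non-ergodic form of the Shannon--McMillan theorem (see
\cite{Gray}), which we prove directly. We bound $Z_n$ from above by comparison
with Markov measures, using the likelihood ratio argument of Barron \cite{Barron}
and of Algoet and Cover \cite{AC}. As is customary in universal coding, one
countable family of Markov measures serves all components. A comparison of means,
as in Scheff\'e's lemma, then takes the place of a lower bound.

Let $k\ge1$, and let $q(a|u)$, $a\in\cX$, $u\in\cX^k$, be a transition matrix with
positive rational entries. For $n>k$, define a distribution on $\cX^n$ by
\begin{align*}
Q_n(x^n):=|\cX|^{-k}\prod_{j=k+1}^n q(x_j|x_{j-k}^{j-1}).
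\end{align*}
Since $\E[Q_n(X^n)/P_{X^n}(X^n)]\le1$, the Markov inequality and the
Borel--Cantelli lemma show that, almost surely, $Q_n(X^n)\le n^2P_{X^n}(X^n)$ for
all large $n$. Together with the ergodic theorem under each $\mu_\theta$, this
gives
\begin{align}\label{eq:cross}
\limsup_{n\to\infty}Z_n\le\lim_{n\to\infty}\frac1n\log\frac1{Q_n(X^n)}
=\sum_{u,a}P_{X_\theta^{k+1}}(u,a)\log\frac1{q(a|u)}
\end{align}
almost surely. There are countably many pairs $(k,q)$, so \eqref{eq:cross} holds
for all of them outside a single null set. Fix an outcome outside this set, and
let $q$ tend to the conditional distribution of $X_{\theta,k+1}$ given
$X_\theta^k$, defined arbitrarily for words $u$ of probability zero. Only pairs
$(u,a)$ of positive probability contribute to the sum, which therefore tends to
$H(X_{\theta,k+1}|X_\theta^k)$. Letting $k\to\infty$ and using \eqref{eq:rate}, we
obtain $\limsup_n Z_n\le h$. In other words, $(Z_n-h)^+\to0$ almost surely.

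The variables $(Z_n-h)^+\le Z_n$ are uniformly integrable, because the Jensen
inequality gives
\begin{align*}
\E\big[2^{Z_n}\big]\le\big(\E[1/P_{X^n}(X^n)]\big)^{1/n}\le|\cX|.
\end{align*}
Hence $\E[(Z_n-h)^+]\to0$. On the other hand, by the concavity of entropy and
\eqref{eq:rate},
\begin{align*}
\E[Z_n]=\frac{H(X^n)}n\ge\int\frac{H(X_\theta^n)}n\,dw(\theta)\ge\E[h].
\end{align*}
It follows that
\begin{align*}
\E|Z_n-h|=2\E[(Z_n-h)^+]-\E[Z_n-h]\le2\E[(Z_n-h)^+]\to0,
\end{align*}
which is \eqref{eq:L1}. In particular, $Z_n\to h$ in probability, so for every
$\gamma>0$,
\begin{align*}
\Pr(h\le\tau)\le\limsup_{n\to\infty}\Pr(Z_n\le\tau+\gamma)
\le\Pr(h\le\tau+2\gamma).
\end{align*}
Letting $\gamma\downarrow0$ completes the proof. \done

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $\phi$ be the homomorphism, and realize both processes on
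$(\cX^{\mathbb Z},\mu)$ by setting $\bm Y=\phi(\bm X)$. Since $\phi$ commutes with
the shift almost surely, the pair $(\bm X,\bm Y)$ is stationary. We begin with the
classical estimate mentioned in the introduction.

\begin{lemma}\label{lem:mean}
As $n\to\infty$, we have $H(Y^n|X^n)/n\to0$.
\end{lemma}

\begin{IEEEproof}
Put $\delta_\ell:=H(Y_0|X_{-\ell}^\ell)$. The block $X^n$ contains the window of
radius $\min\{j-1,n-j\}$ centered at $j$. Hence, by stationarity,
\begin{align}\label{eq:cesaro}
H(Y^n|X^n)\le\sum_{j=1}^nH(Y_j|X^n)
\le\sum_{j=1}^n\delta_{\min\{j-1,n-j\}}\le2\sum_{\ell=0}^{n-1}\delta_\ell,
\end{align}
and it suffices to show that $\delta_\ell\to0$. With $\eta(t):=-t\log t$, we have
\begin{align}\label{eq:delta}
\delta_\ell=\sum_{y\in\cY}\E[\eta(p_{\ell,y})],\qquad
p_{\ell,y}:=\Pr(Y_0=y\,|\,X_{-\ell}^\ell).
\end{align}
Here $p_{\ell,y}$ is the orthogonal projection of the indicator
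$\mathbf 1[Y_0=y]$ onto the subspace of $L^2(\mu)$ formed by the functions of
$X_{-\ell}^\ell$. These subspaces increase with $\ell$, and their union is
dense.\footnote{If $g$ is orthogonal to all of them, then the finite measures
$g^+d\mu$ and $(-g)^+d\mu$ agree on the algebra
$\bigcup_\ell\sigma(X_{-\ell}^\ell)$, which generates the product
$\sigma$-algebra. So the two measures are equal, and $g=0$ almost surely.}
Thus $p_{\ell,y}\to\mathbf 1[Y_0=y]$ in $L^2(\mu)$. Since $\eta$ is continuous on
$[0,1]$ and vanishes at both endpoints, each term of \eqref{eq:delta} tends to
zero by bounded convergence.
\end{IEEEproof}

We now prove the theorem. From
$P_{Y^n}(y^n)\ge P_{X^n}(x^n)P_{Y^n|X^n}(y^n|x^n)$, we have
\begin{align}\label{eq:pointwise}
\imath(Y^n)\le\imath(X^n)+\imath(Y^n|X^n)
\end{align}
almost surely. So if $\imath(X^n)\le n(\tau+\gamma)$, then either
$\imath(Y^n)\le n(\tau+2\gamma)$ or $\imath(Y^n|X^n)>n\gamma$. For $\gamma>0$, the
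Markov inequality for the nonnegative variable $\imath(Y^n|X^n)$ therefore gives
\begin{align}\label{eq:key}
\Pr\Big(\frac1n\imath(X^n)\le\tau+\gamma\Big)
\le\Pr\Big(\frac1n\imath(Y^n)\le\tau+2\gamma\Big)+\frac{H(Y^n|X^n)}{n\gamma}.
\end{align}
The last term tends to zero by Lemma~\ref{lem:mean}. Taking the limit superior in
$n$ and then letting $\gamma\downarrow0$, we obtain
$F_{\bm X}(\tau)\le F_{\bm Y}(\tau)$. \done

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Countable Alphabets}\label{sec:countable}

Watanabe and Han point out that their argument needs finite alphabets, whereas
\v{S}ujan's does not. The proofs above need only finite one-letter entropy. All
definitions are unchanged.

\begin{proposition}\label{prop:countable}
Let the alphabets be finite or countably infinite. Then Theorem~\ref{thm:formula}
holds if $H(X_0)<\infty$, Theorem~\ref{thm:main} holds if $H(Y_0)<\infty$, and
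Corollary~\ref{cor:inv} holds if both entropies are finite.
\end{proposition}

\begin{IEEEproof}
In Section~\ref{sec:main}, finiteness was used only to take the limit inside the
sum \eqref{eq:delta}. By the Jensen inequality, the term indexed by $y$ is at most
$\eta(P_{Y_0}(y))$. These bounds sum to $H(Y_0)$, so dominated convergence applies
when $H(Y_0)<\infty$.

For Theorem~\ref{thm:formula}, it is enough to prove \eqref{eq:L1}. By concavity,
$\int H(X_{\theta,0})\,dw(\theta)\le H(X_0)<\infty$, so almost every component has
finite one-letter entropy. Take $\cX=\mathbb N$, fix $m$, and let
$\tilde X_j:=\min\{X_j,m\}$. The process $\tilde{\bm X}$ is a mixture of the
truncated components $\tilde{\bm X}_\theta$, which are ergodic. Hence
\eqref{eq:L1} holds for the corresponding variables $\tilde Z_n$ and $\tilde h$.
Put
\begin{align*}
\varepsilon_m:=H(X_0|\tilde X_0)\le\sum_{a\ge m}\eta(P_{X_0}(a)).
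\end{align*}
The difference $Z_n-\tilde Z_n=\imath(X^n|\tilde X^n)/n$ is nonnegative, and its
mean is at most $\varepsilon_m$ by subadditivity. The same bound on the mean in
each component gives $0\le h-\tilde h\le H(X_{\theta,0}|\tilde X_{\theta,0})$. The
$w$-average of the right-hand side is at most $\varepsilon_m$, since conditioning
on $\theta$ does not increase entropy. Thus
$\limsup_n\E|Z_n-h|\le2\varepsilon_m$, and $\varepsilon_m\to0$ as $m\to\infty$.

The corollary follows from the two theorems as before.
\end{IEEEproof}

\begin{remark}
Without the condition $H(Y_0)<\infty$, both monotonicity and invariance of the
information spectrum can fail. Let $\bm X$ consist of i.i.d.\ fair bits, so that
$F_{\bm X}(1)=1$. Let $L_j\ge0$ be the number of consecutive zeros starting at
position $j$, and let $Y_j$ be the word of length $4^{L_j}$ that starts at position
$j$ in $\bm X$. The process $\bm Y$ has a countable alphabet. It is isomorphic to
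$\bm X$, because $X_j$ is the first letter of $Y_j$.

The variable $Y_j$ equals a given word of length $r$ with probability at most
$2^{-r}$, so $\imath(Y^n)\ge\max_{1\le j\le n}4^{L_j}$. For $n\ge2$, put
$k=\lceil\frac34\log n\rceil$. The probability that none of the first
$\lfloor n/k\rfloor$ disjoint $k$-blocks of $X^n$ is all zero equals
$(1-2^{-k})^{\lfloor n/k\rfloor}$, which tends to zero. Hence
$\imath(Y^n)\ge4^k\ge n^{3/2}$ with probability tending to one, and
$F_{\bm Y}(\tau)=0$ for every $\tau\ge0$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}

Taking expectations in \eqref{eq:pointwise} and applying Lemma~\ref{lem:mean}
gives the Kolmogorov--Sinai inequality $H(\bm Y)\le H(\bm X)$. Applying the Markov
inequality instead gives Theorem~\ref{thm:main}. Thus the monotonicity of the whole
spectrum takes only one step more than the monotonicity of entropy. Non-ergodicity
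causes no difficulty because the one quantity that must concentrate,
$\imath(Y^n|X^n)/n$, is nonnegative and has vanishing mean.

Inequality \eqref{eq:key} itself does not require stationarity. It compares the
spectra of any two general sources in the sense of \cite{Han} that can be coupled
with $H(Y^n|X^n)=o(n)$. For a homomorphism, \eqref{eq:cesaro} bounds its error term
at every block length by how well a finite window of the input predicts one output
letter.

\begin{thebibliography}{99}

\bibitem{AC}
P.~H. Algoet and T.~M. Cover, ``A sandwich proof of the
Shannon--McMillan--Breiman theorem,'' \emph{Ann. Probab.}, vol.~16, no.~2,
pp.~899--909, 1988.

\bibitem{AW}
Y.~Altu\u{g} and A.~B. Wagner, ``Source and channel simulation using arbitrary
randomness,'' arXiv:0908.2141, 2009.

\bibitem{Barron}
A.~R. Barron, ``Logically smooth density estimation,'' Ph.D. dissertation,
Stanford University, 1985.

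\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{Gray}
R.~M. Gray, \emph{Entropy and Information Theory}. Springer, 1990.

\bibitem{Han}
T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}.
Springer, 2003.

\bibitem{HV}
T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,''
\emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.

\bibitem{HP}
N.~Harvey and Y.~Peres, ``An invariant of finitary codes with finite expected
square root coding length,'' \emph{Ergodic Theory Dynam. Systems}, vol.~31, 2011.
Numbering as in arXiv:math/0309120.

\bibitem{Kolmogorov}
A.~N. Kolmogorov, ``A new metric invariant of transitive dynamical systems and
automorphisms of Lebesgue spaces,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~119,
pp.~861--864, 1958.

\bibitem{Ornstein}
D.~S. Ornstein, ``Bernoulli shifts with the same entropy are isomorphic,''
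\emph{Adv. Math.}, vol.~4, pp.~337--352, 1970.

\bibitem{PT}
W.~Parry and S.~Tuncel, \emph{Classification Problems in Ergodic Theory}.
Cambridge University Press, 1982.

\bibitem{Sinai}
Ya.~G. Sinai, ``On the notion of entropy of a dynamical system,''
\emph{Dokl. Akad. Nauk SSSR}, vol.~124, pp.~768--771, 1959.

\bibitem{Sujan}
\v{S}.~\v{S}ujan, ``A local structure of stationary perfectly noiseless codes
between stationary non-ergodic sources,'' Parts I and II, \emph{Kybernetika},
vol.~18, 1982.

\bibitem{Walters}
P.~Walters, \emph{An Introduction to Ergodic Theory}. Springer, 1982.

\bibitem{WH}
S.~Watanabe and T.~S. Han, ``Isomorphism problem revisited: Information spectrum
approach,'' arXiv:2001.04113, 2020.

\end{thebibliography}

\end{document}
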